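# AN OPTIMAL WEIGHTED TECHNIQUE IN STATISTICAL HEURISTIC SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm WSA of Zhang and Zhang penalizes the subtrees that a statistical test rejects. We determine the best possible penalties in the following model. One goal is placed uniformly at depth N of a uniform m-ary tree, and each expansion returns one noisy, unrepeatable report on the successors. Given the goal, the reports are independent. Their laws are mutually absolutely continuous, are not all equal, and depend only on which successor, if any, leads to the goal.

We give weights that minimize the expected number of expansions among all search algorithms, and a formula for the minimum at every N. For an explicit parameter ρ, the minimum is asymptotic to cN if ρ<1, to cN² if ρ=1, and to cρ^N/√N if ρ>1. For independent accept/reject tests with both error probabilities equal to α, exactly one fixed penalty per rejection, measured against a unit reward per level, gives the optimal order for every α in (0,1/2).

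## INTRODUCTION

Zhang and Zhang [1] replaced the pruning of their statistical search [2] by weighting. Their main theorem gives a polynomial bound on the mean complexity of WSA, with a weight tuned to the known growth constant of the underlying algorithm A. In the account in [3], the bound is O(N) for a small enough significance level, and O(N ln N) when the constant is unknown.

The sharpest related results come from sequential decoding. The stack algorithm [4] with Fano's metric [5], which Massey [6] interpreted as a log-posterior, has linear mean cost below the cutoff rate [7]. Above that rate every sequential decoder has exponential mean cost [8,9]. Our threshold ρ=1 is this classical threshold, and the exponential rate in our lower bound is Arıkan's [9]. Linear bounds are also known for road tracking [10] and for trees with permanently noisy advice [11]. In other models, Alpern and Lidbetter [12] solve a search game with noisy signals for a depth-first searcher, and Asai [13] proves lower bounds for greedy best-first search.

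Here we find the minimum cost itself, over all algorithms, in a model of independent tests. To our knowledge the following results are new: the exact formula, its asymptotics including the quadratic law at the threshold, the optimality of the stack algorithm up to an additive constant below the threshold, and the unique universal weight.

After a change of measure our problem becomes a branching bandit, for which the optimality of index rules is a known principle [14]; see also [15]. Our proof of optimality adapts Weber's prevailing-charge argument [16].

## AN OPTIMAL WEIGHTED METHOD

The search space is the complete m-ary tree of depth N, with m≥2. The goal is a uniformly random leaf. We write |v| for the depth of v, v1,…,vm for its successors, T_v for its subtree, and u≤v when v∈T_u.

An algorithm starts at the root and may expand any node whose parent has been expanded. It may be adaptive and randomized. Expanding a leaf shows whether it is the goal. The **complexity** is the expected number of expansions, up to and including that of the goal.

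Expanding an internal node v reveals a **report** Y_v, which may contain test verdicts, heuristic values or comparisons among the successors. Given the goal, the reports are independent. The law of Y_v is P_i if vi lies on the solution path, and Q if v is off that path. Throughout, each P_i is mutually absolutely continuous with Q, and at least one differs from Q.

This model idealizes the tests of [1], whose samples come from the search itself. Here each test is made once and its cost is included in one expansion. Our lower bounds do not cover repeatable tests, or heuristics whose law changes with the distance from the solution path.

The basic example is the **accept/reject test of level α**, where 0<α<1/2. Each successor is rejected independently, with probability α if it is on the solution path and 1−α otherwise.

Let E denote expectation when *all* reports are independent with law Q. Put

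$$A_i=\frac1m\frac{dP_i}{dQ},\qquad L(\text{root})=1,\qquad L(vi)=L(v)A_i(Y_v).$$

Thus EΣ_iA_i=1. For a function F on (0,∞), let

$$(KF)(\lambda)=E\sum_iF(\lambda/A_i).$$

The operator K preserves integrals and monotonicity. Start from γ_0=1 and M_0=1_{(0,1)}, and define γ_n and M_n by

$$\int_0^{\gamma_n}(1+KM_{n-1})\,d\lambda=1,\qquad M_n=(1+KM_{n-1})\,\mathbf 1_{(0,\gamma_n)}.\tag{1}$$

Then 0<γ_n≤1, and M_n is a nonincreasing probability density.

The **optimally weighted search**, OWSA, always expands an open node with the least value of

$$f^*(v)=-\ln L(v)-\ln\gamma_{N-|v|}.$$

As in WSA, each report adds one weight, here −ln A_i, to a whole subtree. The second term accounts for the work remaining below v. In all statements, ties may be broken by any rule that does not use unseen information.

## THE COMPLEXITY OF OWSA

Let V_N be the least complexity of any algorithm in this model. The proofs are given in the Appendix.

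**Theorem 1:** For every N, the complexity of OWSA equals V_N, and

$$V_N=N+1+\sum_{n=0}^{N-1}D_n,\qquad D_n=\sum_{i<j}E\int_0^\infty M_n(\lambda/A_i)\,M_n(\lambda/A_j)\,d\lambda .$$

To describe the growth of V_N, put

$$\varphi=E\sum_i\sqrt{A_i},\qquad \rho=\varphi^2,\qquad \beta=E\sum_{i<j}\sqrt{A_iA_j}.$$

Let S_k be the random walk from 0 whose step ξ has the law

$$E\,F(\xi)=\varphi^{-1}E\sum_i\sqrt{A_i}\,F(-\ln A_i),$$

and let μ=Eξ. A random variable is *arithmetic* if it is supported on dℤ for some d>0. The largest such d is its *span*.

**Theorem 2:** Fix m and the report laws. There is a constant c∈(0,∞) such that, as N→∞,

$$V_N\sim\begin{cases}cN,&\rho<1,\\ cN^2,&\rho=1,\\ c\,\rho^N/\sqrt N,&\rho>1.\end{cases}$$

If ρ≤1, then γ_n decreases to a limit γ>0. If ρ=1 and ξ is not arithmetic, then

$$c=\frac{2\beta\gamma}{\mu}\Big(E\exp\big(\tfrac12\inf_{k\ge0}S_k\big)\Big)^2 .$$

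Dropping the second term of f* gives the stack algorithm with Fano's metric, whose weights do not depend on N. The next theorem bounds the loss.

**Theorem 3:** Fix m and the report laws. Best-first search with evaluation function −ln L(v) has complexity V_N+O(1) if ρ<1, V_N+O(N) if ρ=1, and O(V_N) if ρ>1.

Finally, suppose that accept/reject tests are used and their level α is unknown. Here ρ=4mα(1−α), so the critical level is

$$\alpha_m=\tfrac12\big(1-\sqrt{1-1/m}\big).$$

Let r(v) be the number of rejected nodes on the path to v, including v. As in [1], add a fixed weight w>0 for each rejection:

$$f_w(v)=-|v|+w\,r(v).$$

Put

$$z_m=(\sqrt m+\sqrt{m-1})^2,\qquad w_m=\frac{2\ln z_m}{\ln(z_m/m)}.$$

**Theorem 4:** For accept/reject tests of any fixed level α∈(0,1/2), best-first search with evaluation function f_{w_m} has complexity Θ(V_N), with constants depending on m and α. For every other w>0, the complexity at α=α_m is exponential in N, although V_N=Θ(N²) there.

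In a binary tree, α_2≈0.1464 and w_2≈3.296. This one weight gives linear complexity at every level at which any algorithm does. It requires no growth constant and no decreasing sequence of significance levels.

## ALGORITHM OWSA

Given N and the report laws, the search runs as follows.

(1) Obtain γ_0,…,γ_N from recursion (1). Let OPEN contain only the root, with L=1.

(2) Take from OPEN a node v with the least f*(v).

(3) If v is the goal, return its path. If v is any other leaf, go to step 2.

(4) Read Y_v. For each i, set L(vi)=L(v)A_i(Y_v) and insert vi into OPEN. Go to step 2.

Only expansions are counted, and we make no claim about the arithmetic cost of step 1. The searches of Theorems 3 and 4 do not need the numbers γ_n.

## CONCLUSIONS

For a uniform tree with independent, unrepeatable reports of fixed laws, weighting subtrees with a correction for depth is an optimal way to search. The least complexity is given exactly by a one-dimensional recursion, and it grows linearly, quadratically or exponentially. For accept/reject tests with equal error probabilities, one weight depending only on m attains the optimal order in all three cases.

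## APPENDIX

Below, C denotes constants that do not depend on the depth or on the tie-breaking rule.

### The proof of Theorem 1

**Decomposition of the cost.** Run an algorithm while telling it that no leaf is the goal. This orders all nodes, as a function of the reports and the algorithm's random choices. Let pos(g) be the position of g in this order. If g is the goal, the true run costs pos(g). The joint law of the goal g and the reports has density L(g) with respect to counting measure times the law underlying E. Hence the complexity is

$$E\sum_{|g|=N}L(g)\,\mathrm{pos}(g).\tag{2}$$

Let 𝓕_v be generated by the random choices and the reports outside T_v. Then L(v) is 𝓕_v-measurable, and so is the run up to the selection of v. Also

$$E\Big[\sum_{g\in T_v,\,|g|=N}L(g)\,\Big|\,\mathcal F_v\Big]=L(v).\tag{3}$$

Let N=n+1, and let T_1,…,T_m be the subtrees rooted at the successors 1,…,m of the root. For v∈T_i and j≠i, let τ_j(v) count the nodes of T_j expanded before v. Let δ_j(v) count those expanded while v is open. Then δ_j(v) is 𝓕_v-measurable, and τ_j(u)=Σ_{i≤v≤u}δ_j(v).

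Given 𝓕_i, the order induced on T_i is that of an algorithm for depth n. Call its complexity B_i. By (2) and (3), the total complexity is

$$1+\sum_iE[A_iB_i]+X,\qquad X=\sum_{i\ne j}E\sum_{v\in T_i}\delta_j(v)L(v).\tag{4}$$

We show that X≥D_n always, with equality for OWSA. The theorem then follows by induction, because V_0=1, EΣA_i=1, and OWSA induces OWSA on each T_i.

**Lower bound.** Put I(v)=γ_{N−|v|}L(v), and for u∈T_v put J_v(u)=min_{v≤z≤u}I(z). Induction on N−|v|, using (1), gives

$$E\big[\#\{u\in T_v:J_v(u)>\lambda\}\mid\mathcal F_v\big]=M_{N-|v|}(\lambda/L(v)).\tag{5}$$

Indeed, the count is zero if I(v)≤λ, and otherwise it is one plus the corresponding counts for the successors. Integrating over λ gives

$$E\Big[\sum_{u\in T_v}J_v(u)\,\Big|\,\mathcal F_v\Big]=L(v).\tag{6}$$

Therefore

$$\begin{aligned}X&=\sum_{i\ne j}E\sum_{v\in T_i}\delta_j(v)\sum_{u\in T_v}J_v(u)\\
&\ge\sum_{i\ne j}E\sum_{u\in T_i}\tau_j(u)J_i(u)\\
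&\ge\sum_{i<j}E\sum_{u\in T_i,\,u'\in T_j}\min\{J_i(u),J_j(u')\}=D_n.\end{aligned}\tag{7}$$

The first inequality uses J_v(u)≥J_i(u). The second holds because each pair u,u′ contributes the J-value of its later member. For the last equality, write min(a,b)=∫1{a>λ}1{b>λ}dλ and use (5), with the independence of the subtrees given the root's report.

**Equality.** Consider any search that always selects an open node of largest priority I, and define J from that priority. For i≠j it has two properties.

(a) *If v∈T_i and δ_j(v)>0, then I(v)=J_i(v).* Let z be the deepest minimizer of I on the path from i to v, and suppose z≠v. Let u be the first node of T_j expanded after z. It exists and precedes v, since δ_j(v)>0. It was already open when z was selected, so I(u)≤I(z). When u is selected, some z′ with z<z′≤v is open, and I(z′)>I(z)≥I(u). This is a contradiction.

(b) *If u∈T_i precedes u′∈T_j, then J_i(u)≥J_j(u′).* Let z minimize I on the path from i to u. When z is selected, some z′ with j≤z′≤u′ is open. Hence I(z)≥I(z′)≥J_j(u′).

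Property (a) makes the first inequality in (7) an equality, and (b) does the same for the second. Since f*=−ln I, this applies to OWSA. ∎

### The proof of Theorem 2

**Random walk facts.** The step ξ is not constant, since otherwise every A_i would equal 1/m. We have Ee^{−ξ/2}=1/φ and Ee^{ξ/2}=m/φ, so ξ has finite variance. The strict Jensen and Cauchy–Schwarz inequalities give

$$\mu>\ln\rho,\qquad \chi:=E\sum_iA_i^{3/4}=\varphi\,Ee^{-\xi/4}<\sqrt\varphi.\tag{8}$$

Let v_0,…,v_k=v be the path to v. By independence of the reports,

$$E\sum_{|v|=k}\sqrt{L(v)}\,F\big((-\ln L(v_j))_{j\le k}\big)=\varphi^kE\,F\big((S_j)_{j\le k}\big).\tag{9}$$

Let S′ be a copy of S, and let η have the law

$$E\,F(\eta)=\frac1{2\beta}E\sum_{i\ne j}\sqrt{A_iA_j}\,F\big(\ln(A_j/A_i)\big),$$

with S, S′ and η independent. Summing over i≠j, over v∈T_i of depth a+1, and over u∈T_j of depth b+1, we get

$$E\sum\sqrt{L(u)L(v)}\,F\Big(\ln\frac{L(u)}{L(v)}\Big)=2\beta\varphi^{a+b}E\,F(S_a-S'_b+\eta).\tag{10}$$

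For a function H on ℝ put ‖H‖_*=Σ_{j∈ℤ}sup_{[j,j+1]}|H|. Translation changes this norm by at most a factor 2. Write Λ_0(H)=∫H, and Λ_d(H)=dΣ_jH(jd) for d>0. A non-arithmetic variable is assigned span 0. We use three classical results, for ‖H‖_*<∞.

- **(W1) Concentration** [17, Ch. III]. We have sup_t P(t≤S_n≤t+1)≤C/√(n+1). Hence sup_t E|H(S_n+t)|≤C‖H‖_*/√(n+1).
- **(W2) Local limit theorem** [18, Ch. 10]. If H is continuous and ξ−ξ′ has span d, where ξ′ is an independent copy of ξ, then √n EH(S_n−S′_n)→Λ_d(H)/√(4π Var ξ). The usual statement for compactly supported H extends to this one by (W1).
- **(W3) Renewal theorem** [19, Ch. XI]. Suppose μ>0, and put U_H(t)=Σ_{a≥0}EH(S_a−t). Then sup|U_H|≤C‖H‖_*. If H is continuous and ξ has span d, then U_H(t)→0 as t→−∞ and U_H(t)→Λ_d(H)/μ as t→+∞. The latter limit is taken along dℤ when d>0.

**The numbers γ_n.** By Minkowski's inequality, K has norm at most χ on L^{4/3}(0,∞). So (1) gives ‖M_n‖_{4/3}≤Σ_{k≤n}χ^k. Hölder's inequality gives 1≤γ_n^{1/4}‖M_n‖_{4/3}, and hence

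$$\gamma_n^{-1/2}\le\Big(\sum_{k=0}^n\chi^k\Big)^2.\tag{11}$$

Put F_n(λ)=∫_0^λM_n and, for n≥1,

$$R_n(\lambda)=\int_0^\lambda KM_{n-1}=E\sum_iA_iF_{n-1}(\lambda/A_i).$$

Then F_n=min(1,λ+R_n) and F_0=min(1,λ). By induction, F_n and R_n are nondecreasing in n. Since γ_n solves λ+R_n(λ)=1, it decreases to a limit γ. The R_n are concave and bounded by 1, so their derivatives KM_{n−1} converge almost everywhere.

If ρ≤1, then χ<1 by (8), and γ>0 by (11). In this case put

$$q_k=E\sum_{|v|=k}\min_{u\le v}L(u).$$

The minimum is at most min(1,L(v))≤L(v)^{3/4}, so q_k≤χ^k. Apply (6) at the root and let N→∞. Dominated convergence gives

$$\gamma\sum_{k\ge0}q_k=1.\tag{12}$$

**A representation of D_n.** Let e_0=M_0 and e_n=M_n−KM_{n−1}. Then e_n=1 on (0,γ_n). On [γ_n,∞) we have |e_n(λ)|≤1/λ, because a nonincreasing probability density is at most 1/λ.

Write $\hat F(s)=e^{-s/2}F(e^{-s})$. These bounds imply

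$$|\hat e_n(s)|\le\gamma_n^{-1/2}\exp\big(-\tfrac12|s+\ln\gamma_n|\big).\tag{13}$$

Since $\widehat{KF}(s)=\varphi E\hat F(s-\xi)$, we have

$$\hat M_n(s)=\sum_{k=0}^n\varphi^{n-k}E\,\hat e_k(s-S_{n-k}).\tag{14}$$

The substitution λ=e^{−s} gives $D_n=\beta E\int\hat M_n(s)\hat M_n(s+\eta)\,ds$. Define

$$H_{kl}(t)=\beta E\int\hat e_k(s)\,\hat e_l(s+t+\eta)\,ds.$$

Then

$$D_n=\sum_{k,l=0}^n\varphi^{2n-k-l}E\,H_{kl}(S_{n-k}-S'_{n-l}).\tag{15}$$

Each H_{kl} is continuous, being an average of translates of the correlation of two L² functions. From (13) and the identity ∫e^{−|s|/2−|s+t|/2}ds=(2+|t|)e^{−|t|/2}, we obtain

$$\|H_{kl}\|_*\le C(\gamma_k\gamma_l)^{-1/2}.\tag{16}$$

When ρ≤1, the functions $\hat e_n$ are dominated by Ce^{−|s|/2} and converge almost everywhere. They therefore converge in L¹ and L² to a function $\hat e$. So H_{kl} converges uniformly, as k,l→∞, to

$$H(t)=\beta E\int\hat e(s)\,\hat e(s+t+\eta)\,ds.$$

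All these functions are dominated by $\bar H(t)=C\,Ee^{-|t+\eta|/4}$, which has finite norm. Consequently G_r=sup_{k,l≥r}|H_{kl}−H| satisfies ‖G_r‖_*→0 as r→∞.

**The case ρ<1.** Put a=n−k and b=n−l in (15). By dominated convergence,

$$D_n\to\sum_{a,b\ge0}\varphi^{a+b}E\,H(S_a-S'_b).$$

The limit is finite and nonnegative. Thus V_N∼cN with c=1+lim D_n.

**The case ρ=1.** Here μ>0 by (8). In (15), separate the terms with k<r or l<r. Apply (W3) to $\bar H$ and its reflection for these terms, and to G_r for the others. This gives

$$\Big|D_n-\sum_{a,b=0}^nE\,H(S_a-S'_b)\Big|\le Cr+C(n+1)\|G_r\|_*.$$

As r is arbitrary, the left side is o(n). Next,

$$\sum_{a=0}^nE\,H(S_a-S'_b)=E\,U_H(S'_b)-E\,U_H(S'_b-S_{n+1}).$$

Both terms are bounded. The first tends to Λ_d(H)/μ as b→∞, where d is the span of ξ. For each ε>0, the second tends to zero as n→∞ uniformly in b≤(1−ε)n, by (W3) and the law of large numbers. Therefore

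$$\frac{D_n}n\to\frac{\Lambda_d(H)}\mu,\qquad \frac{V_N}{N^2}\to\frac{\Lambda_d(H)}{2\mu}.\tag{17}$$

It remains to show that the limit is positive. By (14), $n^{-1}\int\hat M_n\to\int\hat e$. On the other hand, apply (5) at the root of a tree of depth n, and then (9):

$$\int\hat M_n\,ds=\int\frac{M_n(\lambda)}{\sqrt\lambda}\,d\lambda=2E\sum_v\sqrt{J_{\rm root}(v)}=2\sum_{k=0}^nE\min_{j\le k}\Big(\sqrt{\gamma_{n-j}}\;e^{(S_k-S_j)/2}\Big).$$

Here γ≤γ_{n−j}≤γ_{n−k}. By time reversal, min_{j≤k}(S_k−S_j) has the law of min_{j≤k}S_j. Dividing by n and passing to the limit gives

$$\int\hat e=2\sqrt\gamma\;E\exp\big(\tfrac12\inf_kS_k\big).$$

This is positive, because μ>0 makes the infimum finite almost surely.

If d=0, then $\Lambda_0(H)=\beta(\int\hat e)^2$, and (17) gives the stated constant.

If d>0, repeat the derivation of (17) with β replaced by 1 and η by 0. It yields

$$\frac{\|M_n\|_2^2}n\to\frac d\mu\int_0^d\Big(\sum_j\hat e(s+jd)\Big)^2ds\ \ge\ \frac1\mu\Big(\int\hat e\Big)^2>0.$$

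Since M_n is nonincreasing, D_n≥E[min(A_1,A_2)]‖M_n‖_2². So the limit in (17) is again positive.

**The case ρ>1.** By (15),

$$\frac{\sqrt n\,D_n}{\rho^n}=\sum_{k,l\le n}\varphi^{-k-l}\sqrt n\,E\,H_{kl}(S_{n-k}-S'_{n-l}).$$

For fixed k and l, average H_{kl} over the |k−l| surplus steps of the longer walk. Then (W2) shows that the corresponding term converges.

By (W1), (16) and n≤(k+1)(n−k+1), that term is bounded in absolute value by

$$C\sqrt{k+1}\;\varphi^{-k-l}(\gamma_k\gamma_l)^{-1/2}.$$

This bound is summable: (11) gives γ_k^{−1/2}≤(k+1)²max(1,χ²)^k, and max(1,χ²)<φ by (8). Hence √n D_n/ρ^n tends to a finite limit κ, and √N V_N/ρ^N→κ/(ρ−1).

For positivity we use the guessing argument of [8,9]. In (2), each unordered pair of leaves g,g′ contributes at least min(L(g),L(g′)). Keep only the pairs lying in different subtrees T_i. By (10),

$$V_N\ge\beta\rho^{N-1}E\exp\big(-\tfrac12|S_{N-1}-S'_{N-1}+\eta|\big).$$

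By (W2), the right side is asymptotic to a positive multiple of ρ^N/√N. ∎

### The proof of Theorem 3

We first bound the cost of the more general priority L(v)e^{θ|v|}, for a fixed real θ. The argument is the pairwise comparison used in sequential decoding [7]. Put

$$x=\varphi e^{-\theta/2},\qquad y=\varphi e^{\theta/2},\qquad h(t)=e^{-t/2}\,\mathbf 1\{t\ge0\}.$$

Thus xy=ρ and ‖h‖_*<∞. For N=n+1 and 0≤a≤n, let X_a be the part of X in (4) due to nodes v of depth a+1.

A node u counted by δ_j(v) has priority at least that of v. If |u|=b+1, this says that

$$Z:=\ln\frac{L(u)}{L(v)}+\theta(b-a)\ge0.$$

Moreover, $L(v)\mathbf 1\{Z\ge0\}=\sqrt{L(u)L(v)}\,e^{\theta(b-a)/2}h(Z)$. So (10) gives

$$X_a\le2\beta\sum_{b=0}^nx^ay^b\,E\,h\big(S_a-S'_b+\eta+\theta(b-a)\big).$$

There are three consequences.

(i) If x,y<1, then X_a≤Cx^a, because h≤1.

(ii) If x=y=1, then θ=0 and μ>0. By (W3), applied to S′ and the reflection of h, we get X_a≤C.

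(iii) If x,y>1, then (W1), applied to S′, gives X_a≤Cx^aΣ_{b≤n}y^b/√(b+1)≤Cx^ay^n/√(n+1).

Let W_N be the supremum of the complexity over tie-breaking rules. The search induced on each T_i is best-first for the same priority, up to a common factor. So (4) gives

$$W_{n+1}\le1+W_n+\sup X.\tag{18}$$

Hence W_N is O(N) in case (i), O(N²) in case (ii), and O(ρ^N/√N) in case (iii).

Now take θ=0, so that x=y=φ. For ρ>1, the assertion follows from (iii) and Theorem 2.

For ρ≤1, write the priority as I°(v)=γL(v), with path minima J°. Since γ≤γ_k for all k, we have J°≤J. By (12),

$$E\Big[\sum_{u\in T_v}J^\circ_v(u)\,\Big|\,\mathcal F_v\Big]=(1-\varepsilon_{N-|v|})L(v),\qquad \varepsilon_k=\gamma\sum_{l>k}q_l\le C\chi^k.$$

Properties (a) and (b) hold for I°. The computation (7) therefore gives

$$\sum_{a=0}^n(1-\varepsilon_{n-a})X_a=\sum_{i<j}E\sum_{u\in T_i,\,u'\in T_j}\min\{J_i^\circ(u),J_j^\circ(u')\}\le D_n.$$

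Using (i) or (ii), we obtain

$$X\le D_n+C\sum_{a=0}^n\chi^{n-a}\varphi^a.$$

The last term is summable over n if φ<1, and bounded if φ=1. Comparing (18) with V_{n+1}=1+V_n+D_n completes the proof. ∎

### The proof of Theorem 4

Put z=(1−α)/α and σ=1/w. An accepted successor has A_i=z/m, and a rejected one has A_i=1/(mz). Hence

$$-\ln L(v)=|v|\ln(m/z)+2r(v)\ln z.$$

Minimizing f_w is thus the same as maximizing L(v)e^{θ|v|}, with θ=ln(m/z)+2σ ln z. The numbers x and y of the preceding proof become

$$x(\alpha)=2\alpha^\sigma(1-\alpha)^{1-\sigma},\qquad y(\alpha)=2m\,\alpha^{1-\sigma}(1-\alpha)^\sigma.$$

**The weight w_m suffices.** Let σ=σ_m:=1/w_m, which lies in (0,1/2). At α=α_m we have z=z_m, θ=0 and φ=1, so x=y=1. At α=1/2 we have x=1 and y=m.

Both ln x and ln y are strictly concave in α. It follows that x,y<1 on (0,α_m) and x,y>1 on (α_m,1/2). Cases (i)–(iii) above now match the three cases of Theorem 2.

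**No other weight does.** Let α=α_m and σ≠σ_m, and use the equivalent evaluation f(v)=r(v)−σ|v|. We work under the true law of the verdicts, with the goal fixed.

Put k=2⌊N/6⌋. Call a node u of depth k *low* if it lies outside the subtree T_i containing the goal, r(u)=k/2, and r(u′)≤|u′|/2 for every u′≤u.

Every binary word with equally many zeros and ones has a cyclic shift satisfying this prefix condition. Since 4α(1−α)=1/m, the expected number of low nodes is at least

$$(m-1)m^{k-1}\,\frac1k\binom k{k/2}\big(\alpha(1-\alpha)\big)^{k/2}=m^{k/2}e^{-O(\ln k)}.$$

Every non-root node on the path to a low node has f-value at most

$$t=\max_{1\le j\le k}j\,(\tfrac12-\sigma).$$

If some non-root node of the solution path has f>t, then all low nodes are expanded before the goal. This event is independent of the set of low nodes. We bound its probability from below.

If σ≥1/2, it suffices that the solution node at depth 1 be rejected. This has probability α, so the complexity is exponential.

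If σ<1/2, take ε of small absolute value, and put

$$j=\lceil(1+\varepsilon)k\rceil,\qquad p=\sigma+\frac{1/2-\sigma}{1+\varepsilon}.$$

It suffices that the solution node at depth j have r=⌊pj⌋+1. By Stirling's formula, this has probability exp(−(1+ε)kΔ(p)−O(ln k)), where

$$\Delta(p)=p\ln\frac p\alpha+(1-p)\ln\frac{1-p}{1-\alpha}.$$

The complexity is therefore at least exp(kΨ(ε)−O(ln k)), with Ψ(ε)=½ ln m−(1+ε)Δ(p).

Since Δ(1/2)=½ ln m and Δ′(1/2)=ln z_m, we have Ψ(0)=0 and

$$\Psi'(0)=-\tfrac12\ln m+(\tfrac12-\sigma)\ln z_m=(\sigma_m-\sigma)\ln z_m\ne0.$$

A small ε of the appropriate sign gives Ψ(ε)>0, so the complexity is exponential in N. ∎
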